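\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remarks}[theorem]{Remarks}
\newcommand{\D}{\mathbb D}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\f}{\mathbf f}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Asymptotic exactness of the AAK bound for exponentially decaying signals with regular singular values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\f$ be an exponentially decaying signal whose Hankel singular values satisfy $\sigma_K^{1/K}\to q>0$. We prove that the best approximation of $\f$ by an exponential sum of length $K$ has error $(1+o(1))\sigma_K$ in the uniform norm of the Fourier series. This holds along the full sequence of lengths, even if the singular values form large clusters. Under the same hypotheses on the Faber or Chebyshev coefficients, the formula also gives the rational minimax error on a Jordan domain with analytic boundary, and the real minimax error of a real function on an interval. In particular, the Carath\'eodory--Fej\'er error estimate is asymptotically exact for all non-rational algebraic functions that are analytic on these sets. The same hypotheses imply that the $\ell^2$-error of the algorithm of Plonka and Pototskaia is $(1+o(1))\sigma_K$. Examples show that neither hypothesis can be dropped from the first result. We also construct an exponentially decaying signal for which the ratio of the algorithm's $\ell^2$-error to the optimal one tends to infinity.
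\end{abstract}

\section{Introduction}

A basic task in signal processing and model reduction is to replace a signal $\f=(f_k)_{k=0}^\infty$ by a short exponential sum
\begin{equation}\label{sum}
\tilde f_k=\sum_{j=1}^K\tilde a_j\tilde z_j^{\,k},\qquad |\tilde z_j|<1 .
\end{equation}
How small can the error be made for a given length $K$? The theory of Adamjan, Arov and Krein (AAK) \cite{AAK} answers this in the operator norm of the Hankel matrix $(f_{j+k})_{j,k\ge0}$. If $\sigma_0\ge\sigma_1\ge\dots$ are its singular values, the least error is $\sigma_K$.

Plonka and Pototskaia \cite{PP} ask the question for the $\ell^2$- and $\ell^1$-norms. Their algorithm takes the nodes from a singular vector and fits the coefficients by least squares. Its $\ell^2$-error is at most $\sigma_K$, and in their first experiment it agrees with $\sigma_K$ to five digits for $K\ge5$. They state the same bound for $\ell^1$, but there it fails already for $f_k=2^{-k}$ and $K=0$, where $\|\f\|_1=2$ and $\sigma_0=4/3$. Between the Hankel norm and the $\ell^1$-norm lies the uniform norm of the Fourier series, which is the gain of the filter $\f$. The least error $E_K$ in this norm is at least $\sigma_K$, and we ask when $E_K/\sigma_K\to1$.

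The same question underlies the Carath\'eodory--Fej\'er (CF) method of Trefethen and Gutknecht \cite{Tre,TG}. It estimates rational minimax errors on the disc or on an interval by Hankel singular values, often with striking accuracy, see also \cite{NT}. The asymptotic results in \cite{Tre,TG} concern a fixed degree and a shrinking domain. For growing degree, Glover's bound \cite{Glo} shows that the minimax error on the disc is asymptotic to $\sigma_K$ if $\sigma_{K+1}/\sigma_K\to0$. If only $\sigma_K^{1/K}\to q\in(0,1)$ is known, it leaves a factor $O(K)$. This suffices for root asymptotics, which are studied in \cite{Par,GR,BSY,Pro}. Sharper results are known for Stieltjes functions and for certain Cauchy integrals over an arc \cite{Bra,BPS,Apt,Yat}, and they use the integral representation. Lower bounds for the best $\ell^2$-error in terms of singular values and vectors are given in \cite{BCQ}.

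\medskip
{\bf Contribution of this paper.}
We show that root asymptotics already imply asymptotic equality. If $\f$ decays exponentially and $\sigma_K^{1/K}$ has a positive limit, then $E_K/\sigma_K\to1$. Nothing is assumed about the location or nature of the singularities of $\sum f_kz^k$ outside the closed unit disc. No gap between singular values is assumed either, and as many as $o(K)$ of them may be arbitrarily close to $\sigma_K$.

Under the same hypotheses we obtain the minimax error on Jordan domains with analytic boundary, and the real minimax error on $[-1,1]$. In the latter case $\sigma_K$ is a priori neither an upper nor a lower bound. By a theorem of Gonchar and Rakhmanov \cite{GR}, the hypotheses hold for every non-rational algebraic function that is analytic on the set. They also imply that the $\ell^2$-error of the algorithm in \cite{PP} is asymptotic to $\sigma_K$. Finally, we show that there is an exponentially decaying signal for which this algorithm is not within a constant factor of the $\ell^2$-optimum along any sequence of lengths.

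\medskip
Section 2 collects notation and the known results that we use. In Section 3 we state the main theorem and describe the approximants. Section 4.1 studies vectors that replace the singular vectors at levels between the singular values, and Section 4.2 contains the proof of the theorem. The counterexamples are in Section 5.

\section{Preliminaries}

Let $\D$ be the open unit disc and $\T$ its boundary. The symbol $\int$ without limits denotes the mean value over $\T$, and $\|\cdot\|_p$ is the corresponding norm. We write $P_+$ for the orthogonal projection of $L^2$ onto the Hardy space $H^2$, and put $P_-=I-P_+$ and $\psi^*(z)=\overline{\psi(1/\bar z)}$. The notation $a_K\sim b_K$ means $a_K/b_K\to1$. All signals satisfy $\sum k|f_k|<\infty$, and $F(z)=\sum f_kz^k$.

\medskip\noindent
{\bf Hankel operators.}
As in \cite{PP}, we apply the Hankel matrix to the conjugated vector. This gives the antilinear operator $\Gamma h=\Gamma_Fh=P_+(F\bar h)$ on $H^2$, which satisfies
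\begin{equation}\label{hank}
\langle\Gamma a,b\rangle=\int F\bar a\bar b,\qquad \Gamma(gh)=P_+(\bar g\,\Gamma h).
\end{equation}
For the nonzero singular values there are orthonormal con-eigenvectors $e_j$, so that $\Gamma a=\sum_j\sigma_j\overline{\langle a,e_j\rangle}e_j$. If $\f$ decays exponentially, each $e_j=\sigma_j^{-1}\Gamma e_j$ is analytic on $\overline\D$.

\medskip\noindent
{\bf Exponential sums.}
For a finite Blaschke product $B=\prod_j(z-a_j)/(1-\bar a_jz)$ let $\cK_B=H^2\ominus BH^2$. It has dimension $\deg B$ and is invariant under $g\mapsto\bar zB\bar g$. It consists of the generating functions of the sums (\ref{sum}) with nodes $\bar a_j$, where repeated nodes are understood in the confluent sense. For $\tilde F\in\cK_B$, the operator $\Gamma_{\tilde F}$ vanishes on $BH^2$. Let $\cR_K$ be the union of all $\cK_B$ with $\deg B\le K$, and put
\[
E_K=\inf_{\tilde F\in\c R_K}\|F-\tilde F\|_\infty,\qquad E_K^{(2)}=\inf_{\tilde F\in\cR_K}\|F-\tilde F\|_2 .
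\]
The $H^2$-distance from $F$ to $\cK_B$ is $\|\Gamma B\|_2$. The algorithm of \cite{PP} projects $F$ onto $\cK_{B'}$, where $B'$ is the Blaschke product formed from the zeros of $e_K$ in $\D$. Its degree is $K$ if $\sigma_K$ is simple. We denote the error by $\Delta_K=\|\Gamma B'\|_2$. For a multiple singular value, any choice of $e_K$ is allowed.

\medskip\noindent
{\bf Two known results.}
Let $\psi\in L^\infty$, and let $s_0\ge s_1\ge\dots$ be the singular values of the bilinear form $\int zgh\psi$ on $H^2\times H^2$. The AAK theorem \cite{AAK} gives, for each $j$, a Blaschke product $b$ of degree at most $j$ and an $h\in H^\infty$ with
\begin{equation}\label{aak}
\|b\psi-h\|_\infty=s_j .
\end{equation}
Glover's error bounds \cite[Section 9]{Glo} imply
\begin{equation}\label{glover}
\sigma_K\le E_K\le4\sum_{j\ge K}\sigma_j ,
\end{equation}
and for real $\f$ the upper bound holds with real approximants. Here we have dropped the constant term of his approximant to $zF$, which at most doubles the error. Non-rational $F$ are covered by passing to Taylor sections.

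\medskip\noindent
{\bf Other sets of approximation.}
Let $\rho_K(G,\Omega)$ be the uniform distance on $\Omega$ from $G$ to the rational functions of degree at most $K$. On $[-1,1]$, we write $\rho_K^\R(G)$ for the distance to the real ones. Constants added to $G$ play no role.

On $\Omega=[-1,1]$ we associate with $\f$ the Chebyshev series $G=\sum f_kT_{k+1}$. With $z=e^{i\theta}$, we have $2G(\cos\theta)=zF(z)+\bar zF(\bar z)$. This correspondence maps $\cR_K$ onto the rational functions of degree at most $K$ without poles on $\Omega$, modulo constants, and it preserves reality.

If $\Omega$ is a closed Jordan domain with analytic boundary, let $\Psi$ be its exterior conformal map. We put $G=\mathcal T(zF)$, where the Faber transform $\mathcal T$ sends $z^k$ to the $k$-th Faber polynomial. This transform and its inverse preserve rational functions and their degrees \cite{Ell}. Moreover, there is an $r_1<1$ such that on $\T$
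\begin{equation}\label{faber}
(\mathcal Tg)\circ\Psi=g+\mathcal Gg,\qquad P_+\mathcal Gg=0,\qquad\|\mathcal Gg\|_\infty\le C_\Omega\max_{|z|=r_1}|g| .
\end{equation}
Indeed, the kernel $\Psi'(\zeta)/(\Psi(\zeta)-\Psi(z))-1/(\zeta-z)$ of $\mathcal G$ is analytic for $|\zeta|,|z|\ge r_1$.

In both cases, $G$ is analytic on $\Omega$ if and only if $\f$ decays exponentially, and
\begin{equation}\label{compare}
\tfrac12\sigma_K\le\rho_K(G,\Omega)\le C_\Omega E_K .
\end{equation}
For Jordan domains, (\ref{faber}) shows that the factor $\frac12$ can be omitted.

\section{Algorithm for uniform approximation by exponential sums}

We call $\f$ \emph{regular} if all $\sigma_K$ are positive and there are $R>1$, $L\in\mathbb N$ and $m_K=o(K)$ such that, for all large $K$,
\begin{align}
&\sum_{k\ge0}|f_{LK+k}|\,R^k\le\sigma_K,\label{R1}\\
&\#\{j:\ |\log(\sigma_j/\sigma_K)|\le s\}\le L(s+m_K)\quad\text{for all }s\ge0 .\label{R2}
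\end{align}
Truncating $\f$ after $LK+j$ terms, we see that (\ref{R1}) implies
\begin{equation}\label{tail}
\sigma_{LK+j}\le R^{-j}\sigma_K,\qquad j\ge0 .
\end{equation}

\begin{lemma}\label{reg}
The signal $\f$ is regular in each of the following cases.
\begin{itemize}
\item[\rm(i)] It decays exponentially, and $\sigma_K^{1/K}$ has a positive limit.
\item[\rm(ii)] $F$ is entire of finite order, and $\log\sigma_K\sim-cK\log K$ with $0<c<\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
In both cases (\ref{R1}) holds for $R$ close to $1$ and all large $L$. By (\ref{tail}), condition (\ref{R2}) then holds for $s\ge K$ after enlarging $L$. For $s\le K$, the indices counted in (\ref{R2}) are $O(K)$, and the assumed asymptotics give $|j-K|\le Cs+o(K)$.
\end{proof}

\begin{theorem}\label{main}
Let $\f$ be regular. Then the following hold as $K\to\infty$.
\begin{itemize}
\item[\rm(1)] $E_K\sim\sigma_K$.
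\item[\rm(2)] If $\Omega$ is a closed Jordan domain with analytic boundary and $G=\mathcal T(zF)$, then $\rho_K(G,\Omega)\sim\sigma_K$.
\item[\rm(3)] If $\f$ is real and $G=\sum f_kT_{k+1}$, then $\rho_K^\R(G)\sim\sigma_K$.
\item[\rm(4)] $\Delta_K\sim\sigma_K$.
\end{itemize}
\end{theorem}

The proof is given in Section 4. The following consequence has hypotheses that do not mention singular values.

\begin{corollary}
Let $G$ be analytic on $\Omega$, where $\Omega$ is a closed Jordan domain with analytic boundary or $\Omega=[-1,1]$. In the second case let $G$ be real. Suppose that $\rho_K(G,\Omega)^{1/K}$ has a positive limit. This holds, in particular, if $G$ is algebraic and not rational. Let $\sigma_K$ be the singular values of $(c_{j+k+1})_{j,k\ge0}$, where the $c_k$ are the Faber or Chebyshev coefficients of $G$. Then $\rho_K(G,\Omega)\sim\sigma_K$ in the first case, and $\rho_K^\R(G)\sim\sigma_K$ in the second.
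\end{corollary}

\begin{proof}
The $\sigma_j$ decay exponentially, so $\sum_{j\ge K}\sigma_j\le C(1+|\log\sigma_K|)\sigma_K$. By (\ref{glover}) and (\ref{compare}), $\sigma_K^{1/K}$ has the same limit as $\rho_K^{1/K}$, and Lemma \ref{reg} applies. By \cite[Theorem $1'$]{GR}, see also \cite[(2.4)]{BSY}, this limit exists and is positive whenever $G$ can be continued along all paths avoiding a compact set of capacity zero and the continuation is not single-valued.
\end{proof}

The approximants in (1) are found by constructing their error first. We take an error of constant modulus from the AAK theory and smooth it until it is analytic. The parameters below are specified in Section 4.

\medskip\noindent
{\bf Algorithm.}

\noindent
{\bf Input:} the signal $\f$, the length $K$, a number $y>0$ and integers $A$, $N$.
\begin{enumerate}
\item Choose $\eps$ slightly larger than $\sigma_K$. Solve $(I-\eps^{-2}\Gamma^2)X=1$ and put $v=X+\eps^{-1}z\Gamma X$.
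\item Factor $v=B_1B_2w$. The Blaschke product $B_1$ contains the zeros with $e^{-2y}\le|z|<1$, and $B_2$ contains the other zeros in $\D$.
\item Let $\vartheta=\bar w/(B_1w)$ on $\T$. Form $V$ by multiplying its Fourier coefficients by the trapezoid that equals $1$ on $[-N,N]$ and vanishes outside $(-AN,AN)$.
\item Put $\Xi=B_1P_+(\bar zB_2^2\bar V)$, and reduce $F-\eps\Xi$ to length $K$ as in (\ref{glover}).
\end{enumerate}
{\bf Output:} $\tilde F\in\cR_K$ with $\|F-\tilde F\|_\infty\le\big(\frac{A+1}{A-1}+o(1)\big)\sigma_K$, if $\f$ is regular.

\begin{remarks}
1. The proof uses (\ref{R1}) and (\ref{R2}) only for the index $K$ under consideration. The theorem therefore holds along any sequence of indices satisfying them with fixed $R$ and $L$. The signal may even depend on $K$, and may be a finite exponential sum with $\sigma_K>0$.

\noindent
2. We claim no rate of convergence. Nor do we claim that the unmodified AAK approximant attains the error in (1).
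\end{remarks}

\section{The AAK theory between the singular values}

In this section $\f$ is regular and $K$ is large. We may assume $y_0:=\log R\le1$. Positive constants $c,C,c_0,C_1,\dots$ depend only on $R$ and $L$, unless a subscript indicates otherwise. We consider levels $\eps\in[\sigma_K/2,2\sigma_K]$ and put $m=m_K+1$. Then (\ref{R2}) holds with $\eps$ and $m$ in place of $\sigma_K$ and $m_K$.

Suppose that $\Gamma h=\eps a$ and $\|a\|_2\le\|h\|_2$. By (\ref{R1}), the coefficients of $a$ satisfy $\sum_k|a_{LK+k}|R^k\le C\|h\|_2$. Applying the Cauchy--Schwarz inequality to the first $LK$ coefficients, we obtain
\begin{equation}\label{band}
\|a\|_\infty\le C\sqrt K\,\|h\|_2,\qquad|a(z)|\le e^{CK}\|h\|_2\quad(|z|\le R).
\end{equation}

\subsection{Basic properties of level vectors}

\noindent
{\bf Construction.}
We call $v\in H^2$ a \emph{level vector} if $\Gamma v=\eps P_+(\bar zv)$. By (\ref{band}) it is analytic for $|z|<R$, and by (\ref{hank})
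\begin{equation}\label{level}
\Gamma(vg)=\eps P_+(\bar z\bar gv),\qquad g\in H^2 .
\end{equation}
Such vectors underlie the parametrization of all suboptimal approximants in \cite{AAK}. We need them with polynomial bounds. The count of zeros below follows the pattern of \cite[Section 4.2]{PP}.

\begin{lemma}\label{exist}
Each of the intervals $((1-1/K)\sigma_K,\sigma_K)$ and $(\sigma_K,(1+1/K)\sigma_K)$ contains a number $\eps$, different from all $\sigma_j$, with two level vectors $v,v_2$ such that
\begin{itemize}
\item[\rm(i)] $\|v\|_\infty,\|v_2\|_\infty\le1$, and $\omega=v_2\bar v-v\bar v_2$ is constant on $\T$ with $|\omega|\ge2K^{-4}$;
\item[\rm(ii)] $v=Bw$, where $K^{-4}\le|w|\le1$ on $\overline\D$ and $B$ is a Blaschke product of degree $n=\#\{j:\sigma_j>\eps\}$.
\end{itemize}
If $\f$ is real, then $v$ has real coefficients.
\end{lemma}

\begin{proof}
1. With $\mu=\eps^{-2}$, let $X=(I-\mu\Gamma^2)^{-1}1$ and $Y=\eps^{-1}\Gamma X$. Then $\Gamma X=\eps Y$ and $\Gamma Y=\eps(X-1)$. Hence $v=X+zY$ and $v_2=i(X-zY)$ are level vectors.

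By (\ref{hank}) and (\ref{level}), $\int\bar z\bar gv_2\bar v=\eps^{-1}\int F\overline{gvv_2}=\int\bar z\bar gv\bar v_2$ for all $g\in H^2$. So the purely imaginary function $\omega$ has no Fourier coefficients of positive index, and it is constant. Its mean is $2i(\|X\|_2^2-\|Y\|_2^2)=2i\Phi(\mu)$, where
\[
\Phi(\mu)=\langle(I-\mu\Gamma^2)^{-1}1,1\rangle,\qquad\mu\Phi'(\mu)=\|Y\|_2^2 .
\]

2. The function $\Phi$ preserves the upper and lower half-planes and increases between its poles. Each of our intervals contains at most $CK$ singular values. Hence the corresponding range of $\mu$ contains an interval of relative length $cK^{-2}$ that is free of the points $\sigma_j^{-2}$ and of zeros of $\Phi$. On the disc with this diameter, one of the functions $\log(\pm\Phi)$ is analytic with imaginary part in $(-\pi,\pi)$. At the centre, Schwarz's lemma gives $\|Y\|_2^2\le CK^2|\Phi|$.

We fix $\mu$ at this centre. Then (\ref{band}) gives $\|v\|_\infty^2,\|v_2\|_\infty^2\le CK^3|\Phi|$, and multiplying both vectors by a positive number yields (i). In particular $|v|\ge K^{-4}$ on $\T$, which gives the factorization and the bounds for $w$.

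3. Let $k=\deg B$. By (\ref{level}), $\Gamma$ has norm at most $\eps$ on $vH^2=BH^2$, so $\sigma_k\le\eps$. For $g\in\cK_B$ we have $\bar z\bar gv\in H^2$, and thus $\|\Gamma(vg)\|_2=\eps\|vg\|_2$. This gives $\sigma_{k-1}\ge\eps$ if $k\ge1$. Hence $k=n$.
\end{proof}

By (\ref{R2}), $n=K+o(K)$. We have $n\ge K+1$ for the lower interval and $n\le K$ for the upper one.

\medskip\noindent
{\bf Hankel forms on invariant subspaces.}
Call $x\in H^\infty$ \emph{admissible} if $\|\Gamma(xg)\|_2\le2\eps\|xg\|_2$ for all $g\in H^2$. Level vectors and their multiples in $H^\infty$ are admissible. Let $\tau_0\ge\tau_1\ge\dots$ be the numbers $2\eps\sigma_j/(\eps^2+\sigma_j^2)$ in decreasing order. By (\ref{R2}),
\begin{equation}\label{tau}
\tau_i\le2e^{-s}\quad\text{for }i\ge L(s+m),\qquad\sum_i\tau_i^2\le Cm .
\end{equation}
The next lemma does not use regularity.

\begin{lemma}\label{sech}
If $x_1,x_2$ are admissible, then the $i$-th singular value of the bilinear form $\eps^{-1}\overline{\langle\Gamma a,b\rangle}$ on $x_1H^2\times x_2H^2$ is at most $3\tau_i$.
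\end{lemma}

\begin{proof}
Put $(Ta)_j=\big(\frac12(1+\sigma_j^2/\eps^2)\big)^{1/2}\langle a,e_j\rangle$. The form equals
\[
\sum_j\frac{2\eps\sigma_j}{\eps^2+\sigma_j^2}\,(Ta)_j(Tb)_j,
\]
and on both subspaces $\|Ta\|^2\le\frac12(\|a\|_2^2+\eps^{-2}\|\Gamma a\|_2^2)\le\frac52\|a\|_2^2$.
\end{proof}

\noindent
{\bf A growth estimate.}
Suppose that $\psi$ is analytic in an annulus, bounded there by $e^{CK}$, and bounded by $1$ on $\T$. The three circles theorem gives $\log|\psi|\le CKy$ on $|z|=e^{-y}$. We gain a power of $y$ when $\psi$ is well approximated by meromorphic functions with few poles. The use of such approximants is in the spirit of Gonchar's work on quasianalyticity.

\begin{lemma}\label{growth}
There is a $\kappa=\kappa(L)>0$ with the following property. Let $\psi$ be analytic for $1/R<|z|<1$ and continuous up to the boundary, with $|\psi|\le e^{CK}$ throughout and $|\psi|\le1$ on $\T$. Suppose that the singular values of the form $\int zgh\psi$ satisfy $s_i\le3\tau_i$. Then
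\[
\int\log^+|\psi(e^{-y}z)|\le C'(1+my+Ky^{2+\kappa}),\qquad0\le y\le y_0/2 .
\]
\end{lemma}

\begin{proof}
Put $\chi(\theta,y)=\log^+(|\psi(e^{-y+i\theta})|/3)$ and $M(y)=\max_\theta\chi(\theta,y)$. The function $\chi$ is subharmonic, $M$ is convex, and $M(0)=0$. So $M(y)/y$ is nondecreasing and at most $\mu_0=CK/y_0$.

1. Let $2y\le y_0$ and $j=\lceil L(M(2y)+4+m)\rceil$. By (\ref{tau}), $s_j\le e^{-M(2y)}/5$. Take $b,h$ from (\ref{aak}). Then $|h|\le2$, and $|b\psi-h|\le5e^{M(2y)}$ on $|z|=e^{-2y}$. By the three circles theorem, $|b\psi-h|\le1$ on $|z|=e^{-y}$. Thus $\chi\le\log(1/|b|)$ on that circle, and Jensen's formula gives
\begin{equation}\label{mean}
\frac1{2\pi}\int_0^{2\pi}\chi(\theta,y)\,d\theta\le jy\le Ly\,(M(2y)+6m).
\end{equation}

2. Put $Q=51L$. Suppose that $(Q+1)y\le y_0$, that $M(\eta)\le\mu\eta$ for $\eta\le(Q+1)y$, and that $\mu y\ge m$. We claim that
\begin{equation}\label{gain}
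M(\eta)\le\Big(1-\frac1{26Q}\Big)\mu\eta\qquad(\eta\le2y).
\end{equation}
By (\ref{mean}), $\int_0^{2\pi}\chi(\theta,y)\,d\theta\le Q\mu y^2$. Since $Qy\le1$, we get for every $\theta_0$
\[
\int_{-Qy}^{Qy}\big(\mu y-\chi(\theta_0+x,y)\big)\,dx\ge Q\mu y^2 .
\]
The function $\mu\eta-\chi(\theta,\eta)$ is nonnegative and superharmonic in the strip $y\le\eta\le(Q+1)y$. Seen from $(\theta_0,2y)$, harmonic measure on the lower edge has density
\[
\frac1{2Qy}\,\frac{\sin(\pi/Q)}{\cosh(\pi x/(Qy))-\cos(\pi/Q)}\ge\frac1{13Q^2y}\qquad(|x|\le Qy)
\]
at $\theta_0+x$. Hence $2\mu y-\chi(\theta_0,2y)\ge\mu y/(13Q)$, which proves (\ref{gain}).

3. Define $\kappa$ by $(Q+1)^{-\kappa}=1-1/(26Q)$. Put $\eta_i=y_0(Q+1)^{-i}$ and $\mu_i=\mu_0(\eta_i/y_0)^\kappa$. By step 2, the bound $M(\eta)\le\mu_i\eta$ holds on $[0,\eta_i]$ up to and including the first index $i$ with $\mu_i\eta_{i+1}<m$. For that index, $M<m$ on $[0,\eta_{i+1}]$. Therefore $M(\eta)\le m+C'K\eta^{1+\kappa}$ on $[0,y_0]$. Inserting this into (\ref{mean}) proves the lemma.
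\end{proof}

\noindent
{\bf The slowly varying factors.}
We now fix $y\in(0,y_0/8]$ and take $K$ large depending on $y$. Call a meromorphic function $\psi$ \emph{moderate} if
\[
\int\log^+|\psi(e^{-s}z)|\le CKy^{2+\kappa}\qquad(0\le s\le4y),
\]
with $C$ independent of $y$ and $K$. Products of moderate functions are moderate. Since $m=o(K)$, the functions in Lemma \ref{growth} are moderate. We write $a\approx b$ if two numbers, or two functions on $\T$, differ by at most $e^{-c_yK}$. Powers of $K$ can be absorbed in such errors.

Let $v=Bw$ be as in Lemma \ref{exist}. Split $B=B_1B_2$ as in the algorithm, and put $p=vv^*$.

\begin{lemma}\label{moderate}
\begin{itemize}
\item[\rm(i)] If $x$ is admissible and $\|x\|_\infty\le1$, then $xv^*$ is moderate. So are $p$, $w$, $B_1$ and their reciprocals.
\item[\rm(ii)] If $\psi$ is moderate and analytic for $e^{-2y}\le|z|\le1$, then $\log|\psi|\le CKy^{1+\kappa}$ on $|z|=e^{-y}$. Consequently, with $N=\lceil C_1Ky^\kappa\rceil$ and $C_1$ large enough, $\sum_{k\ge N}|\hat\psi(-k)|\approx0$.
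\item[\rm(iii)] For all sufficiently small $y$ we have $|B_2(z)|\le|z|^{c_0K}$ on $1/e\le|z|\le1$, where $c_0$ is independent of $y$.
\end{itemize}
\end{lemma}

\begin{proof}
1. By (\ref{level}), $\int zgh\,x\bar v=\eps^{-1}\overline{\langle\Gamma(vg),xh\rangle}$. Lemma \ref{sech} and (\ref{band}) show that Lemma \ref{growth} applies to $xv^*$, and in particular to $p$.

Let $J(s)=\int\log|p(e^{-s}z)|$, and let $\nu(s)$ count the zeros of $p$ in $e^{-s}<|z|<1$. Since $p\ge K^{-8}$ on $\T$, Jensen's formula gives
\[
J(s)=J(0)+\int_0^s\nu(t)\,dt\ge-8\log K .
\]
So $1/p$ is moderate. Also $2y\deg B_1\le J(4y)-J(0)$, whence $\deg B_1\le CKy^{1+\kappa}$. The mean of $\log(1/|B_1|)$ on $|z|=e^{-s}$ is at most $s\deg B_1$, so $1/B_1$ is moderate. The remaining functions are bounded by $K^4$.

2. In the variables $(\theta,s)$, apply the sub-mean value inequality for $\log^+|\psi|$ to discs of radius $y$ centred on the line $s=y$. This gives the first bound in (ii). Cauchy's estimate then gives $|\hat\psi(-k)|\le\exp(CKy^{1+\kappa}-ky)$.

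3. Use the bound for $\deg B_1$ with a fixed $y=y_1$ such that $Cy_1^{1+\kappa}\le1/4$. It shows that $B$ has at least $K/2$ zeros $a$ with $|a|<e^{-2y_1}$. For $y\le y_1$ they are zeros of $B_2$. Each of the corresponding factors $b_a$ satisfies $1-|b_a(z)|^2\ge\frac{1-|a|}{1+|a|}(1-|z|^2)$, and (iii) follows.
\end{proof}

We apply (ii) to finitely many functions only, and choose one $C_1$ for all of them.

\subsection{Proof of Theorem \ref{main}}

\noindent
{\bf Smoothing the error.}
Fix an integer $A\ge3$ and put $\alpha=(A+1)/(A-1)$. Choose $y$ so small that Lemma \ref{moderate}(iii) holds and $AN\le c_0K$ for large $K$. The function
\[
\vartheta=\frac p{B_1w^2}=\frac{v^*B_2}w
\]
is moderate, analytic for $e^{-2y}\le|z|\le1$, and equal to $\bar w/(B_1w)$ on $\T$. On $\T$ we have
\[
u:=v/\bar v=B_1B_2^2\,\bar\vartheta .
\]
Let $V$ and $\Xi$ be as in the algorithm. In terms of the Fej\'er means $V_k$ of $\vartheta$, we have $V=(AV_{AN}-V_N)/(A-1)$, so $\|V\|_\infty\le\alpha$. The Fourier coefficients of $V-\vartheta$ vanish on $[-N,N]$. By Lemma \ref{moderate}(ii), $V-\vartheta\approx z^Ng_0$, where $g_0$ is analytic on $\overline\D$ and $\|g_0\|_\infty\le4$.

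The function $z^{-1}B_2^2V^*$ is analytic for $0<|z|\le1$ and bounded by $Ce^{-c_0K}$ on $|z|=1/e$. Hence $P_-(\bar zB_2^2\bar V)\approx0$, and $\Xi$ tends to zero on compact subsets of $\D$. Thus
\begin{equation}\label{xi}
z\Xi\approx u+B_1B_2^2\,\overline{z^Ng_0},\qquad\|\Xi\|_\infty\le\alpha+o(1).
\end{equation}
Moreover, $\Xi$ is orthogonal to $z^{AN}B_1B_2^2H^2$, so $\Gamma_\Xi$ has rank at most $CK$.

\medskip\noindent
{\bf Proof of (1) and (2).}
Take $\eps$ from the upper interval in Lemma \ref{exist}, so that $n\le K$. We show that the change from $u$ to $z\Xi$ can be absorbed by moving the nodes. Put
\[
\xi=\bar\omega^{-1}w^2g_0\,z^NB_1,\qquad\psi=\bar\omega^{-1}w^2g_0\,P_+(z^NB_1v_2/v),\qquad v'=(1-\psi)v+\xi v_2 .
\]
These functions are analytic on $\overline\D$. Lemma \ref{moderate}(ii) applies to
\[
B_1v_2/v=B_1(v_2v^*)/p=v_2/(B_2w).
\]
Therefore $\psi\approx\xi v_2/v$ and $v'\approx v$. Since $|v|\ge K^{-4}$ on $\T$, Rouch\'e's theorem shows that $v'H^2$ has codimension $n$.

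For $h\in H^2$, formula (\ref{level}) gives
\[
\Gamma(v'h)=\eps P_+\big(\bar z\bar h\,[(1-\bar\psi)v+\bar\xi v_2]\big).
\]
By the definition of $\omega$ and by (\ref{xi}),
\[
(1-\bar\psi)v+\bar\xi v_2\approx v+\frac{\bar\xi\omega}{\bar v}=\bar v\big(u+B_1B_2^2\,\overline{z^Ng_0}\big)\approx\overline{v'}\,z\Xi .
\]
So the Hankel operator of $F'=F-\eps\Xi$ has norm at most $\eps e^{-c_yK}$ on $v'H^2$. This gives $\sigma_K(F')\le\eps e^{-c_yK}$. By (\ref{tail}) and the rank bound for $\Gamma_\Xi$, we also have $\sigma_{C_2K+j}(F')\le R^{-j}\sigma_K$ for an integer $C_2$. Hence
\[
\sum_{j\ge K}\sigma_j(F')\le C_2K\eps e^{-c_yK}+CR^{-K}\sigma_K=o(\sigma_K).
\]
By (\ref{glover}), there is an $\tilde F\in\cR_K$ with
\begin{equation}\label{final}
\|F-\tilde F-\eps\Xi\|_\infty=o(\sigma_K).
\end{equation}
Thus $\limsup E_K/\sigma_K\le\alpha$, and letting $A\to\infty$ proves (1).

By (\ref{final}), $F-\tilde F=o(\sigma_K)$ on $|z|=r_1$. Applying (\ref{faber}) to $g=z(F-\tilde F)$ gives $\rho_K(G,\Omega)\le(\alpha+o(1))\sigma_K$. Since $\rho_K(G,\Omega)\ge\sigma_K$, this proves (2). \hfill$\Box$

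\medskip\noindent
{\bf Proof of (3).}
For real $\f$, the functions $v$, $B_1$, $B_2$, $w$, $V$ and $\Xi$ have real coefficients. So $\tilde F$ can be chosen real, and $\limsup\rho_K^\R/\sigma_K\le1$. For the lower bound we construct a dual functional that replaces Chebyshev alternation.

1. Take $\eps$ from the lower interval in Lemma \ref{exist}, so that $n>K$. Let $r$ be a real rational function of degree at most $K$, and put $\cE(e^{i\theta})=2(G-r)(\cos\theta)$. We may assume $\|\cE\|_\infty\le2\eps$. By Section 2, $F-P_+(\bar z\cE)\in\cK_{B_r}$ for a Blaschke product $B_r$ of degree at most $K$. Hence
\begin{equation}\label{symbol}
\Gamma a=P_+(\bar z\cE\bar a)\qquad(a\in B_rH^2),
\end{equation}
and all bounded multiples of $B_r$ are admissible.

Since $n>K$, there is a nonzero $g_1\in\cK_B\cap B_rH^2$. Put
\[
a=wg_1,\qquad b=v\,\bar zB\bar g_1,\qquad q=aa^*,
\]
and normalize so that $\|a\|_\infty=1$. Both $a$ and $b$ are admissible, and (\ref{level}) gives $\Gamma b=\eps a$. On $\T$ we have $|a|=|b|$ and $zab=uq$. By (\ref{band}), $\int q\ge c/K$. Further,
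\[
\int zgh\,q=\eps^{-1}\overline{\langle\Gamma(bg),zah\rangle},
\]
so $q$ is moderate by (\ref{band}) and Lemmas \ref{sech} and \ref{growth}.

2. Write $\EE[\varphi]=\int\varphi q\big/\int q$ and $U=z\Xi$. The function $q/\vartheta=qB_1w^2/p$ is moderate. It equals $zab/(B_1B_2^2)$, and $B_1$ divides $b$, so it is analytic for $e^{-2y}\le|z|\le1$. By (\ref{xi}) and Lemma \ref{moderate}(ii),
\[
\int(U-u)\bar u\,q\approx\overline{\int z^Ng_0\,q/\vartheta}\approx0 .
\]
Thus $\EE[U\bar u]=1+o(1)$, and $\EE|U-u|^2\le\alpha^2-1+o(1)$. Fix an integer $J\ge2$ and put $\delta=2\sqrt{\alpha^2-1}$. For large $K$ it follows that $\EE|U^j-u^j|\le C_J\delta$ for $0\le j\le J$.

3. The function $U$ is analytic. By (\ref{symbol}) and (\ref{hank}), we have for $j\ge0$
\[
\int uq\,U^j=\int zab\,U^j=0,\qquad
\int\cE\,\overline{uq\,U^j}=\langle\Gamma a,bU^j\rangle=\langle\Gamma b,aU^j\rangle=\eps\int q\,\bar U^j .
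\]
Together with step 2 this yields
\[
\EE[\cE\bar u]=\eps,\qquad|\EE[u^j]|\le C_J\delta,\qquad|\EE[\cE\bar u^{j+1}]|\le C_J\delta\eps\qquad(1\le j\le J).
\]
Let $\Lambda(\zeta)=\sum_{|j|<J}(1-|j|/J)\zeta^j$ be the Fej\'er kernel, which is nonnegative on $\T$. Since $\cE$ is real,
\[
\big(4(1-1/J)-C_J\delta\big)\eps\le\EE\big[\cE\,(\Lambda(u)-\Lambda(-u))\big]\le\|\cE\|_\infty\,\EE[\Lambda(u)+\Lambda(-u)]\le(2+C_J\delta)\|\cE\|_\infty .
\]
All estimates are uniform in $r$. We let first $K$, then $A$, and then $J$ tend to infinity, and obtain $\liminf\rho_K^\R/\sigma_K\ge1$. \hfill$\Box$

\medskip
Part (4) follows from a lemma that we use again in Section 5. It does not require regularity.

\begin{lemma}\label{alg}
Let $\f$ decay exponentially, with all $\sigma_K>0$, and let $B'$ be the Blaschke product of $e_K$. Then $\|\Gamma(B'h)\|_2\le\sigma_K\|h\|_2$ for all $h\in H^2$. Suppose that $\sum\tau_i^2=o(K)$ at the level $\eps=\sigma_K$, and that $|B'|\le e^{-\gamma K}$ on a fixed circle $|z|=r\in(0,1)$ for some $\gamma>0$ and all large $K$. Then $\Delta_K\sim\sigma_K$.
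\end{lemma}

\begin{proof}
Write $e_K=B'w'$ and $W=w'/\overline{w'}$. By (\ref{hank}), the identity
\[
\Gamma(B'h)=\sigma_KP_+(B'W\bar h)
\]
holds for $h\in w'H^2$. As $w'$ is outer, it holds for all $h\in H^2$. This gives the first assertion, and also $\Delta_K^2=\sigma_K^2(1-\|P_-(B'W)\|_2^2)$.

Next, $\langle\Gamma(B'g),B'h\rangle=\sigma_K\int W\bar g\bar h$. Taking Hilbert--Schmidt norms in Lemma \ref{sech} gives $\sum_{k\ge0}(k+1)|\hat W(k)|^2=o(K)$. The function $W$ is smooth and unimodular. Its winding number $\sum_{k\in\mathbb Z}k|\hat W(k)|^2$ is the number of zeros of $w'$ on $\T$, and so is nonnegative. Hence $\sum_{k>0}k|\hat W(-k)|^2=o(K)$.

By Cauchy's estimate there is a $\gamma'>0$ such that, with $l=\lfloor\gamma'K\rfloor$, we have $B'=z^lB''+o(1)$ on $\T$ for some $B''\in H^\infty$ with $\|B''\|_\infty\le2$. Therefore $\|P_-(B'W)\|_2\le2\|P_-(z^lW)\|_2+o(1)=o(1)$.
\end{proof}

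\noindent
{\bf Proof of (4).}
The first hypothesis of Lemma \ref{alg} holds by (\ref{tau}). Take $\eps$ from the upper interval in Lemma \ref{exist}. Then $B'$ is admissible, so $B'/B_2=(B'v^*)B_1w/p$ is moderate. It is analytic for $e^{-2y}\le|z|\le1$. By Lemma \ref{moderate}(ii) and (iii),
\[
\log|B'|\le CKy^{1+\kappa}-c_0Ky\qquad\text{on }|z|=e^{-y}.
\]
For small fixed $y$, this is the second hypothesis. \hfill$\Box$

\section{Examples}

The first two examples show that neither hypothesis in Lemma \ref{reg}(i) can be dropped if we want $E_K\sim\sigma_K$. In both, $\f$ is defined by $G=G(0)+zF$, and we bound $\rho_K=\rho_K(G,\overline\D)\le E_K$ from below. By the Hankel operator of $G$ we mean $\Gamma_F$.

Let $\phi(z)=\pi^{-1}\sum_{k=1}^dz^k/k$, with $d$ so large that $\phi(x_0)>11$ for some $x_0\in(0,1)$. By Hilbert's inequality its Hankel operator has norm at most $1$. By Nehari's theorem the same holds for $\phi\circ b$, for every finite Blaschke product $b$.

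\medskip\noindent
{\bf Example 1.} \emph{Exponential decay alone is not sufficient.}
Let $l_n=(3d)^n$ and $G=\sum_{n\ge1}2^{-l_n}\phi(z^{l_n})$. This function is analytic on $\overline\D$. The sum $G_{n-1}$ of the first $n-1$ terms has degree $K=l_n/3$, so $\sigma_K\le(1+o(1))2^{-l_n}$.

Suppose that $r$ has degree at most $K$ and $\|G-r\|_\infty\le5\cdot2^{-l_n}$. For large $n$, the function $s=2^{l_n}(r-G_{n-1})$ is then within $11/2$ of $\phi(z^{l_n})$. Since $\phi(1)>11$ and $\phi(-1)<0$, the function $\operatorname{Re}s-11/2$ changes sign at least $2l_n$ times on $\T$. But it has at most $4K<2l_n$ zeros there. Hence $\limsup\rho_K/\sigma_K\ge5$.

\medskip\noindent
{\bf Example 2.} \emph{There is a signal with $|f_k|\le C\exp(-ck^{1/3})$ for which $\sigma_K^{1/K}$ has a limit in $(0,1)$ and $\limsup\rho_K/\sigma_K\ge2$.}

1. We call $a\in\D$ a reflected pole of a rational function $s$ if $1/\bar a$ is a pole of $s$. Let $\beta>0$ be the smallest nonzero Hankel singular value of $\phi$. There is a $\gamma\in(0,1)$ with the following property. Let $s$ have no poles on $\overline\D$, and suppose that $\sum(1-|a|^2)\le\gamma$ when $l$ of its reflected poles are omitted from the sum. Then
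\begin{equation}\label{local}
\|s-\phi\|_\infty\ge\beta/2\quad\text{if }l<d,\qquad\|s-\phi\|_\infty\ge5\quad\text{if }l=0 .
\end{equation}
To see this, let $b$ be the Blaschke product of the points in the sum, multiplied by a unimodular constant so that $b(0)>0$. Then $\|b-1\|_2^2\le2\gamma$. Let $b'$ be the Blaschke product of the omitted points. The Hankel operator of $s$ vanishes on $bb'H^2$. If $l<d$, that of the polynomial $\phi$ has norm at least $\beta$ on $b'H^2$, and hence at least $\beta-O(\sqrt\gamma)$ on $bb'H^2$. If $l=0$, then $\bar bs\in\overline{H^\infty}$, and Cauchy's formula gives $s(x_0)-s(0)=O(\sqrt\gamma\,\|s\|_\infty)$, whereas $\phi(x_0)-\phi(0)>11$.

2. Choose disjoint arcs $I_k\subset\T$ of length $k^{-2}$ with midpoints $\zeta_k$. Let $b_k$ be the Blaschke factor with zero $c_k=(1-\eta k^{-2})\zeta_k$, and put $\iota_k(a)=1-|b_k(a)|^2$. If $a/|a|\notin I_k$, then $\iota_k(a)$ is at most $C\eta$ times the harmonic measure of $I_k$ at $a$. So $\sum_k\iota_k(a)\le C\eta$ when at most one index is omitted.

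Say that $a$ is near $c_k$ if $\iota_k(a)\ge t:=\gamma/(8d)$. In that case the hyperbolic triangle inequality gives $\iota_i(a)\le(4/t)\,\iota_k(c_i)$ for all $i$. Fix $\eta\le1/2$ so that $C\eta<t$ and $d(1+4/t)C\eta\le\gamma/2$. Then each point is near at most one $c_k$. Finally, fix $q>0$ with $4q+2q\|\phi\|_\infty<\min(1,\beta/2)$, and let
\[
G=\sum_{k\ge1}q^k\,\phi\circ b_k .
\]
Since $|b_k|\le3$ for $|z|\le1+\eta/(2k^2)$, Cauchy's estimate gives the stated decay of $\f$. Truncating the series gives $\sigma_K\le2q^n$ for $K=d(n-1)$.

3. Suppose that $r$ has degree at most $K=d(n-1)$ and $\|G-r\|_\infty\le4q^n$. For each $k\le n$, mark $d$ of the reflected poles of $r$ near $c_k$, or all of them if there are fewer. Call $k<n$ deficient if there are fewer than $d$, and call $n$ deficient if there are none. If $D$ indices are deficient, then $D\ge1$, and at most $dD$ reflected poles are unmarked.

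For deficient $k$, consider
\[
s=q^{-k}\Big(r-\sum_{i<k}q^i\phi\circ b_i\Big)\circ b_k^{-1}.
\]
Its distance from $\phi$ is less than $\beta/2$ if $k<n$, and less than $5$ if $k=n$. By (\ref{local}), the sum of $\iota_k$ over the reflected poles of $r$ not near $c_k$, and over the $d$-fold points $c_i$ with $i<k$, exceeds $\gamma$. The marked poles and the $c_i$ contribute at most $\gamma/2$. So the unmarked poles contribute more than $D\gamma/2$ to all deficient indices together. But each of them contributes at most $t+C\eta\le\gamma/(4d)$ in total, a contradiction.

Thus $\rho_K\ge4q^n\ge2\sigma_K$. Together with (\ref{glover}) and the upper bounds for the singular values, this also gives $\sigma_K\ge cq^n$. Hence $\sigma_j^{1/j}\to q^{1/d}$.

\medskip\noindent
{\bf Example 3.} \emph{There is an exponentially decaying signal with $\Delta_K\sim\sigma_K$ and $\Delta_K/E_K^{(2)}\to\infty$.}

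1. We first construct finite blocks. Let $\varphi=e^{\lambda z}$ with $\lambda\ge1$, and $g=P_+(z^{N-1}\bar\varphi)$. Up to conjugation and the order of the rows, the nonzero block of its Hankel matrix is the triangular Toeplitz matrix $T_N(\varphi)$. Since $T_N(\varphi)^{-1}=T_N(1/\varphi)$, its singular values lie in $[e^{-\lambda},e^\lambda]$. By the Avram--Parter theorem \cite{Avr}, the singular values of $T_N(\varphi)$ are asymptotically distributed as $|\varphi|$, for any bounded symbol $\varphi$. Hence $\sigma_k(g)\to e^{\lambda\cos\pi x}$ if $N\to\infty$, $k<N$ and $k/N\to x\in[0,1]$.

Let $w$ be invertible in $H^\infty$. By the AAK theorem there is a Blaschke product $b$ of degree at most $k$ such that $h\mapsto\Gamma_g(h/w)$ has norm at most $\sigma_k(T_N(\varphi/w))$ on $bH^2$. Taking $h=bw$ gives
\[
E_k^{(2)}(g)\le\|w\|_2\,\sigma_k(T_N(\varphi/w)).
\]
For $x=0$ take $w=\varphi$. Otherwise take $w$ outer, with $|w|=|\varphi|$ for $|\theta|\ge\pi x-\delta$ and $|w|=\delta$ elsewhere, where $\delta>0$ is small. In both cases the last factor has upper limit at most $1$. We let $\delta\to0$ and use $\cos\theta_0-\cos\theta\ge2\sin^2((\theta-\theta_0)/2)$ for $0\le\theta_0\le\theta\le\pi$. This gives
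\[
\limsup_{N\to\infty}\ \max_{k<N}\ E_k^{(2)}(g)/\sigma_k(g)\le C\lambda^{-1/4}.
\]
After small perturbations we therefore obtain exponential sums $g_n$ of exact length $N_n$ with $\max_{k<N_n}E_k^{(2)}(g_n)/\sigma_k(g_n)\to0$. All their nodes can be taken distinct and in $0<|z|<1/4$. By repeating blocks, with fresh nodes each time, we can also ensure that $N_n=o(M_n)$, where $M_n=N_1+\dots+N_{n-1}$.

2. We join the blocks inductively, starting from $r_1=0$. Let $r_n\in\cK_B$ have exact length $M_n=\deg B$. The map $X\mapsto P_+(\bar B^2X)$ multiplies each exponential with a fresh node by a nonzero constant. So there is an $X_n$ with the nodes of $g_n$ and $P_+(\bar B^2X_n)=g_n$. Put $r_{n+1}=r_n+\delta_nX_n$. As $\delta_n\to0$, we have for $k<N_n$
\begin{equation}\label{join}
\sigma_{M_n+k}(r_{n+1})\sim\delta_n\sigma_k(g_n),\qquad E^{(2)}_{M_n+k}(r_{n+1})\le\delta_n\big(E_k^{(2)}(g_n)+o(1)\big).
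\end{equation}
The first relation is first-order perturbation theory. Indeed, the Hankel form of $X_n$, restricted to $\ker\Gamma_{r_n}=BH^2$, is that of $g_n$.

For the second, take a nearly best $\tilde g\in\cR_k$ for $g_n$ with fresh nodes, and $\tilde X\in\cR_k$ with $P_+(\bar B^2\tilde X)=\tilde g$. Then $X_n-\tilde X=B^2(g_n-\tilde g)+Z$ with $Z\in\cK_{B^2}$. The derivatives of $r_n$ with respect to its nodes and coefficients span $\cK_{B^2}$. Hence $r_n+\delta_nZ$ is within $O(\delta_n^2)$ of $\cR_{M_n}$, which proves (\ref{join}).

If the $\delta_n$ decrease fast enough, then $F=\lim r_n$ satisfies $|f_k|\le C4^{-k}$, and (\ref{join}) gives $E_K^{(2)}/\sigma_K\to0$.

3. Let $M_n\le K<M_{n+1}$. If the $\delta_n$ decrease fast enough, the singular values of different blocks are so far apart that $\sum\tau_i^2\le N_n+1=o(K)$ at the level $\sigma_K$. Moreover,
\[
\|\Gamma_{r_n}B'\|_2\le\sigma_K+\|F-r_n\|_\infty\le C_n\delta_n,
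\]
where $C_n$ does not depend on $\delta_n$. We can thus arrange that $B'$ is within $e^{-M_n}$ of $BH^2$ in $H^2$. Since $|B|\le(2/3)^{M_n}$ on $|z|=1/2$, Lemma \ref{alg} applies and gives $\Delta_K\sim\sigma_K$.

\medskip
We do not know whether $\Delta_K/E_K^{(2)}$ can tend to infinity for a regular signal.

\begin{thebibliography}{99}\small
\bibitem{AAK} V.~M. Adamjan, D.~Z. Arov and M.~G. Krein, Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur--Takagi problem, Math. USSR Sb. 15 (1971), 31--73.
\bibitem{Apt} A.~I. Aptekarev, Sharp constants for rational approximations of analytic functions, Sb. Math. 193 (2002), 1--72.
\bibitem{Avr} F. Avram, On bilinear forms in Gaussian random variables and Toeplitz matrices, Probab. Theory Related Fields 79 (1988), 37--45.
\bibitem{BCQ} L. Baratchart, S. Chevillard and T. Qian, Minimax principle and lower bounds in $H^2$-rational approximation, arXiv:1501.01161.
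\bibitem{BPS} L. Baratchart, V.~A. Prokhorov and E.~B. Saff, Best meromorphic approximation of Markov functions on the unit circle, Found. Comput. Math. 1 (2001), 385--416.
\bibitem{BSY} L. Baratchart, H. Stahl and M. Yattselev, $n$-th root optimal rational approximants to functions with polar singular set, arXiv:2405.16308.
\bibitem{Bra} D. Braess, Rational approximation of Stieltjes functions by the Carath\'eodory--Fej\'er method, Constr. Approx. 3 (1987), 43--50.
\bibitem{Ell} S.~W. Ellacott, On the Faber transform and efficient numerical rational approximation, SIAM J. Numer. Anal. 20 (1983), 989--1000.
\bibitem{Glo} K. Glover, All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds, Internat. J. Control 39 (1984), 1115--1193.
\bibitem{GR} A.~A. Gonchar and E.~A. Rakhmanov, Equilibrium distributions and degree of rational approximation of analytic functions, Math. USSR Sb. 62 (1989), 305--348.
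\bibitem{NT} Y. Nakatsukasa and L.~N. Trefethen, An algorithm for real and complex rational minimax approximation, arXiv:1908.06001.
\bibitem{Par} O.~G. Parfenov, Estimates of the singular numbers of the Carleson imbedding operator, Math. USSR Sb. 59 (1988), 497--514.
\bibitem{PP} G. Plonka and V. Pototskaia, Application of the AAK theory for sparse approximation of exponential sums, arXiv:1609.09603.
\bibitem{Pro} V.~A. Prokhorov, Hadamard-type asymptotics for products of best rational approximation errors, arXiv:2604.03854.
\bibitem{Tre} L.~N. Trefethen, Rational Chebyshev approximation on the unit disk, Numer. Math. 37 (1981), 297--320.
\bibitem{TG} L.~N. Trefethen and M.~H. Gutknecht, The Carath\'eodory--Fej\'er method for real rational approximation, SIAM J. Numer. Anal. 20 (1983), 420--436.
\bibitem{Yat} M. Yattselev, On uniform approximation of rational perturbations of Cauchy integrals, arXiv:0906.0793.
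\end{thebibliography}

\end{document}
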